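\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Delay Bounds for Multiclass FIFO:\\ Short Proofs and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For FIFO queues whose classes are served at different rates, Jiang and Misra \cite{JM} gave delay bounds in the cases $D/D/1$, $GI/GI/1$ and $G/G/1$. Their most involved proof, for $GI/GI/1$, passes through slotted time, a supermartingale, Doob's inequality and a limit. We replace it by a comparison of two moment generating functions and an induction due to Kingman \cite{K70}. This gives their bounds unchanged when the work arriving in successive slots is i.i.d., as their proof tacitly assumes. Without that assumption the printed statement is false. Our proof still applies whenever the merged stream is $GI/GI$ without concurrent arrivals, and it gives the best possible exponent. The $D/D/1$ bound follows in a few lines. So do the $G/G/1$ bounds, once burstiness is controlled at the customer's arrival time; a counterexample shows that control at fixed times is not enough.
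\end{abstract}

\section{Introduction}

In a multiclass FIFO queue, customers of $N$ classes share one server in order of arrival, and class $n$ is served at its own rate $C_n$. A base station that transmits from one buffer to users with different channel rates is a typical instance.

For one class, the standard delay bounds are those of Cruz \cite{Cruz} and Kingman \cite{K64}. For several classes, Jiang \cite{J13} settled the deterministic case, and Jiang and Misra \cite{JM} added bounds for $GI/GI/1$ and $G/G/1$. The $GI/GI/1$ result, their Theorem 2, is the one whose proof needs real machinery. Its appeal is that the exponent is computed from the traffic offered per unit time, whereas Kingman's is computed from interarrival and service times. Ciucu and Poloczek \cite{CP} later used continuous-time martingales for superpositions of renewal streams. Such superpositions are usually not renewal, and we do not reprove their results.

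This note derives the bounds directly from the FIFO recursion. For $GI/GI/1$, the point is that the condition per unit time can be turned into a condition per customer \emph{before} the queue is considered. A one-line induction then finishes the proof. No slotted system, virtual waiting time, time reversal, martingale or maximal inequality is used. For Poisson input, which is what the argument of \cite{JM} covers, the waiting time bound reduces to the two displays (\ref{poisson}) and (\ref{step}).

The induction is Kingman's \cite{K70}; see also \cite[Section II-D]{CM}. Agreement between decay rates computed per unit time and per customer is known from Glynn and Whitt \cite{GWa,GWb}, under large-deviation regularity conditions. We prove the implication we need by a direct summation, with no such conditions. The contribution is this short route, together with two corrections to the statements of \cite{JM}. For $D/D/1$ and $G/G/1$ the simplification is modest: the classical solution of the recursion \cite{Lindley,Loynes} replaces the busy-period argument of \cite{J13,JM}.

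Section \ref{sec-diff} explains the corrections. Section \ref{sec-main} proves the three theorems, numbered as in \cite{JM}. Section \ref{sec-ex} gives settings in which the printed $GI/GI/1$ exponent is valid.

\section{Difficulties}\label{sec-diff}

Neither stochastic theorem of \cite{JM} holds in the full generality in which it is printed, even for one class. Below, $A_n(s,t)$ is the class $n$ traffic arriving in $[s,t)$, and
\[
S(t)=\sum_n \frac{A_n(0,t)}{C_n}
\]
is the work, in units of service time, arriving in $[0,t)$. The waiting time and delay of the $j$th customer are $W^j$ and $D^j$.

\subsection{The $GI/GI/1$ Bound}\label{sec-d1}

Theorem 2 of \cite{JM} asserts $P\{W^j\ge\tau\}\le e^{-\theta_1\tau}$, where
\begin{equation}\label{printed}
\theta_1=\sup\{\theta>0: E[e^{\theta(S(1)-1)}]\le 1\}.
\end{equation}
Its proof infers a supermartingale from this condition on a single slot. The inference is justified when the work in successive slots is i.i.d. Requiring this for every slot length makes $S$ a compound Poisson process.

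For general renewal arrivals the assertion fails. Take one class with service time $2$, and let the interarrival times be $1$ or $13$ with equal probability. The load is $2/7$, and $P\{W^j\ge1\}\ge 1/2$ for every $j\ge2$. If the first interarrival time is counted from $0$, then $S(1)=0$ and $\theta_1=\infty$.

A time-stationary start or a shorter slot does not help. In the stationary stream, a slot of length $\delta\le1$ contains one arrival with probability $\delta/7$, and none otherwise. Since $e^2-1<7$,
\[
E[e^{S(\delta)-\delta}]=\Big(1+\frac{\delta(e^2-1)}{7}\Big)e^{-\delta}\le 1 .
\]
So $\theta=1$ is admissible, and the assertion would give $1/2\le 1/e$.

\subsection{The $G/G/1$ Bounds}\label{sec-d2}

Theorem 3 of \cite{JM} assumes generalized stochastically bounded burstiness (gSBB) \cite{Yin}: for each fixed $t>0$ and each $\sigma\ge0$,
\begin{equation}\label{gsbb}
P\Big\{\sup_{0\le s\le t}[A_n(s,t)-R_n(t-s)]>\sigma\Big\}\le \bar F_n(\sigma).
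\end{equation}
Its proof then applies (\ref{gsbb}) at a customer's arrival time, which is random.

Take one class with $R_1=C_1=1$, unit service times, and Poisson arrivals of rate $1/2$. The supremum in (\ref{gsbb}) is the workload just before $t$. It is stochastically smaller than the stationary workload, which is positive with probability $1/2$. So the stationary tail is an admissible $\bar F_1$, and the theorem would give $P\{D^j>1/2\}\le\bar F_1(1/2)\le1/2$. But $D^j\ge1$ always.

This is the familiar difference between sampling at fixed times and sampling at arrivals. See \cite{Fan} for a recent treatment of it in packet delay bounds.

\section{Main Results}\label{sec-main}

\subsection{System Model and Notation}

The queue starts empty and has unlimited room. Customers $p^1,p^2,\dots$ are numbered in order of service, with any rule for ties. They arrive at times $0\le a^1\le a^2\le\cdots$, finitely many in each bounded interval. If $p^j$ belongs to class $n$ and carries traffic $l^j$, its service time is $Y^j=l^j/C_n$. With $a^0=d^0=0$, the departure times satisfy
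\[
d^j=\max(a^j,d^{j-1})+Y^j .
\]
Put $D^j=d^j-a^j$, $W^j=D^j-Y^j$ and $X^j=a^j-a^{j-1}$. Subtracting arrival times from the recursion gives
\begin{equation}\label{lindley}
W^1=0,\qquad W^{j+1}=\max(0,\,W^j+Y^j-X^{j+1}),
\end{equation}
while substituting the recursion into itself gives
\begin{equation}\label{unroll}
D^j=\max_{1\le i\le j}\big[Y^i+\cdots+Y^j-(a^j-a^i)\big].
\end{equation}
We write $A_n[s,t]$ for the class $n$ traffic in the closed interval $[s,t]$, and $F*G(\tau)=\int G(\tau-x)\,dF(x)$ for convolution.

\subsection{Delay Bound for Multiclass $D/D/1$}

\begin{theorem}\label{th1}
Let $A_n(s,s+t)\le r_nt+\sigma_n$ for all $n$ and all $s,t\ge0$, and let $\sum_n r_n/C_n\le1$. Then $D^j\le\sum_n\sigma_n/C_n$ for every $j$, and this bound can be attained.
\end{theorem}

\begin{proof}
Letting the right endpoint decrease shows that the traffic constraint also holds on closed intervals. Customers $p^i,\dots,p^j$ arrive in $[a^i,a^j]$. So, with $t=a^j-a^i$, the $i$th term of (\ref{unroll}) is at most
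\[
\sum_n\frac{r_nt+\sigma_n}{C_n}-t\le\sum_n\frac{\sigma_n}{C_n}.
\]
If each class $n$ sends just one customer, of size $\sigma_n$, and all arrive together, the last one served attains the bound.
\end{proof}

\subsection{Delay Bounds for Multiclass $GI/GI/1$}\label{sec-gi}

Throughout this subsection, $(X^j)$ and $(Y^j)$ are independent i.i.d.\ sequences, with generic terms $X$ and $Y$. This property of the merged stream is what separates $GI/GI/1$ from $G/G/1$ in \cite[Section 4.3]{JM}. As in \cite{JM}, there are no concurrent arrivals, so $X>0$.

For $\theta>0$ and $t=1,2,\dots$, define
\[
m_t(\theta)=E[e^{\theta(S(t)-t)}],\qquad
m(\theta)=\limsup_{t\to\infty}m_t(\theta)^{1/t}.
\]
If the work in successive unit slots is i.i.d., then $m_t=m_1^t$. In that case $m=m_1$, which is exactly the quantity in (\ref{printed}).

\begin{lemma}\label{lem}
If $m(\theta)\le1$, then $E[e^{\theta(Y-X)}]\le1$.
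\end{lemma}

For Poisson arrivals of rate $\lambda$ the lemma is immediate. With $M=E[e^{\theta Y}]$,
\begin{equation}\label{poisson}
m(\theta)=e^{\lambda M-(\lambda+\theta)},\qquad
E[e^{\theta(Y-X)}]=\frac{\lambda M}{\lambda+\theta},
\end{equation}
so both inequalities say $\lambda M\le\lambda+\theta$. The following proof is needed only for other renewal streams.

\begin{proof}
Fix $\eta>\theta$. The series $K=\sum_{t\ge1}E[e^{\theta S(t)-\eta t}]$ converges by the root test; its early terms are finite because $S$ is nondecreasing. The integer $t=\lfloor a^j\rfloor+1$ satisfies $S(t)\ge Y^1+\cdots+Y^j$ and $t\le a^j+1$. Hence
\[
e^{\theta(Y^1+\cdots+Y^j)-\eta a^j}\le e^{\eta}\sum_{t\ge1}e^{\theta S(t)-\eta t}.
\]
Taking expectations gives $(E[e^{\theta Y-\eta X}])^j\le e^\eta K$ for every $j$. Therefore $E[e^{\theta Y-\eta X}]\le1$. Let $\eta\downarrow\theta$ and use monotone convergence.
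\end{proof}

\begin{theorem}\label{th2}
In a multiclass $GI/GI/1$ system as above, suppose $m(\theta)\le1$ for some $\theta>0$, and let $\theta^*=\sup\{\theta>0:m(\theta)\le1\}$. Then, for every $j$ and every $\tau>0$,
\begin{align}
P\{W^j\ge\tau\}&\le e^{-\theta^*\tau},\label{wb}\\
P\{D^j\ge\tau\}&\le 1-F_Y*F_W(\tau).\label{db}
\end{align}
Here $F_Y$ is the distribution function of $Y$, or a lower bound on it, and $F_W(x)$ equals $1-e^{-\theta^*x}$ for $x>0$ and $0$ otherwise. If the work in successive unit slots is i.i.d., then $\theta^*$ equals the exponent $\theta_1$ of \cite{JM}.
\end{theorem}

\begin{proof}
Fix $\theta>0$ with $m(\theta)\le1$. We show by induction on $j$ that $P\{W^j\ge\tau\}\le e^{-\theta\tau}$ for \emph{all real} $\tau$. This is trivial when $\tau\le0$ or $j=1$. For $\tau>0$, use (\ref{lindley}) and condition on $(Y^j,X^{j+1})$, which is independent of $W^j$. The induction hypothesis and Lemma \ref{lem} give
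\begin{equation}\label{step}
P\{W^{j+1}\ge\tau\}=P\{W^j\ge\tau-Y^j+X^{j+1}\}
\le E[e^{-\theta(\tau-Y+X)}]\le e^{-\theta\tau}.
\end{equation}
Taking the infimum over admissible $\theta$ proves (\ref{wb}), with $e^{-\infty}=0$.

Since $D^j=W^j+Y^j$ and the summands are independent, conditioning on $Y^j$ gives $P\{D^j\ge\tau\}\le 1-E[F_W(\tau-Y)]$. This is (\ref{db}), and lowering $F_Y$ can only increase its right side. The last assertion follows from $m=m_1$.
\end{proof}

Replacing $m_1$ by $m$ loses nothing, by the following converse. It is proved in the Appendix and is not used above.

\begin{proposition}\label{prop}
In the same system, suppose that some $\theta>0$ satisfies $P\{W^j\ge\tau\}\le e^{-\theta\tau}$ for all $j$ and all $\tau>0$. Then $m(\beta)\le1$ for $0<\beta<\theta$, and so $\theta\le\theta^*$.
\end{proposition}

Thus, for every such system in which the printed Theorem 2 of \cite{JM} is true, $\theta_1\le\theta^*$, and both printed bounds follow from (\ref{wb}) and (\ref{db}).

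\subsection{Delay Bounds for Multiclass $G/G/1$}

We now drop the i.i.d.\ assumptions. Given rates $R_n>0$, let
\[
B_n(t)=\sup_{0\le s\le t}\big(A_n[s,t]-R_n(t-s)\big).
\]
Without loss of generality, tail bounds $\bar F_n$ are taken to be nonincreasing, right-continuous and at most $1$. Put $G_n(x)=1-\bar F_n(C_nx)$ for $x\ge0$, and $G_n(x)=0$ for $x<0$.

Fix a customer, with arrival time $T$ and delay $D$. In view of Section \ref{sec-d2}, we use the burstiness condition at that arrival time:
\begin{equation}\label{atT}
P\{B_n(T)>\sigma\}\le\bar F_n(\sigma)\qquad(\sigma\ge0).
\end{equation}

\begin{theorem}\label{th3}
Let $\sum_nR_n/C_n\le1$ and $\tau\ge0$.

(i) If (\ref{atT}) holds for every class, then, whatever the dependence between classes,
\begin{equation}\label{union}
P\{D>\tau\}\le\inf_{p_n\ge0,\ \sum_np_n=1}\ \sum_n\bar F_n(p_nC_n\tau).
\end{equation}

(ii) Let the classes be independent, and let the customer be the $j$th of class $k$. Assume (\ref{atT}) for class $k$ and the fixed-time condition (\ref{gsbb}) for the other classes. Then (\ref{union}) holds, and
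\begin{equation}\label{conv}
P\{D>\tau\}\le1-G_1*\cdots*G_N(\tau).
\end{equation}
\end{theorem}

\begin{proof}
For this customer, the $i$th term of (\ref{unroll}) is at most $\sum_n\big(A_n[a^i,T]-R_n(T-a^i)\big)/C_n$. Hence
\begin{equation}\label{split}
D\le\sum_n B_n(T)/C_n .
\end{equation}
If $D>\tau$, then $B_n(T)>p_nC_n\tau$ for some $n$. The union bound proves (i).

For (ii), let $n\ne k$ and fix $t\ge0$. Applying (\ref{gsbb}) at time $t+\epsilon$ gives $P\{B_n(t)>\sigma+R_n\epsilon\}\le\bar F_n(\sigma)$. Letting $\epsilon\downarrow0$ gives $P\{B_n(t)>\sigma\}\le\bar F_n(\sigma)$.

Now condition on the whole of class $k$. This fixes $T$ and $B_k(T)$ and leaves the joint law of the other classes unchanged. The variables $B_n(T)/C_n$, $n\ne k$, are then independent, with distribution functions at least $G_n$. In particular (\ref{atT}) holds for every class, which gives (\ref{union}). Let $H$ be the convolution of the $G_n$ with $n\ne k$, or the unit step if $N=1$. By (\ref{split}),
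\[
P\{D\le\tau\}\ge E\big[H(\tau-B_k(T)/C_k)\big]\ge G_k*H(\tau).
\]
The last step uses (\ref{atT}) for class $k$ and the monotonicity of $H$.
\end{proof}

\section{Examples}\label{sec-ex}

We give two families for which the printed exponent (\ref{printed}) is valid. The proofs are in the Appendix.

\subsection{Multiclass $M/GI/1$}

Let the classes be independent. Class $n$ arrives as a Poisson process of rate $\lambda_n>0$. Its service times are i.i.d.\ copies of $Y_n$, independent of the arrivals.

\begin{corollary}\label{cor1}
Suppose that the set in
\[
\theta^*=\sup\Big\{\theta>0:\sum_n\lambda_n\big(E[e^{\theta Y_n}]-1\big)\le\theta\Big\}
\]
is nonempty. Then (\ref{wb}) and (\ref{db}) hold with this exponent. They also hold for the $j$th customer of class $n$, with $Y_n$ in place of $Y$ in (\ref{db}).
\end{corollary}

For constant service times, the condition reads $\sum_n\lambda_n(e^{\theta Y_n}-1)\le\theta$. For exponential service times with rates $\mu_n$, it reads $\theta<\min_n\mu_n$ and $\sum_n\lambda_n/(\mu_n-\theta)\le1$. These give the exact exponents in Corollaries 1 and 2 of \cite{JM}.

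\subsection{Multiclass $GI/GI/1$ with Dependent Slots}

An interarrival time $X$ is \emph{new worse than used} if
\[
P\{X\ge x+y\}\ge P\{X\ge x\}\,P\{X\ge y\}\qquad(x,y\ge0).
\]
Every mixture of exponential distributions has this property. The work in different slots is in general dependent for such arrivals.

\begin{corollary}\label{cor2}
In the system of Section \ref{sec-gi}, let $X$ be new worse than used, and let the set in (\ref{printed}) be nonempty. Then (\ref{wb}) and (\ref{db}) hold with $\theta_1$ in place of $\theta^*$.
\end{corollary}

\appendix

\section{Proof of Proposition \ref{prop}}

Let $0<\beta<\theta$. The assumed tail bound gives $E[e^{\beta W^{j+1}}]\le\theta/(\theta-\beta)$. By (\ref{lindley}), $W^{j+1}\ge\sum_{i=1}^j(Y^i-X^{i+1})$. So the powers of $E[e^{\beta(Y-X)}]$ are bounded, and this expectation is at most $1$.

Fix $\eta>\beta$. Since $X>0$, we have $q=E[e^{\beta Y-\eta X}]<1$. If exactly $k$ customers arrive in $[0,t)$, then $S(t)=Y^1+\cdots+Y^k$ and $a^k\le t$. Therefore
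\[
E[e^{\beta S(t)-\eta t}]\le\sum_{k\ge0}E[e^{\beta(Y^1+\cdots+Y^k)-\eta a^k}]=\frac1{1-q}.
\]
It follows that $m(\beta)\le e^{\eta-\beta}$. Let $\eta\downarrow\beta$. \qed

\section{Proof of Corollary \ref{cor1}}

The merged stream is Poisson with rate $\lambda=\sum_n\lambda_n$, and its customers belong to class $n$ independently with probability $\lambda_n/\lambda$. The first claim is thus Theorem \ref{th2} combined with (\ref{poisson}).

For the second claim we repeat the induction while counting class $n$ customers. Fix an admissible $\theta$. Let $I^i$ indicate that $p^i$ belongs to class $n$, and put $J^i=I^1+\cdots+I^{i-1}$. The triples $(I^i,Y^i,X^{i+1})$ are i.i.d., with generic term $(I,Y,X)$, and the $i$th triple is independent of $(W^i,J^i)$. Define
\[
g_L(j,\tau)=\frac{\lambda_n}{\lambda}\sum_{i=1}^{L}P\{W^i\ge\tau,\ J^i=j-1\}.
\]
For $j\ge1$, this is the probability that the $j$th customer of class $n$ is among $p^1,\dots,p^L$ and waits at least $\tau$.

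The bound $g_L(j,\tau)\le e^{-\theta\tau}$ is trivial if $\tau\le0$, $j=0$ or $L=0$. For $\tau>0$ and $j\ge1$, the term $i=1$ vanishes, so (\ref{lindley}) and induction on $L$ give
\[
g_{L+1}(j,\tau)=E[g_L(j-I,\ \tau-Y+X)]\le E[e^{-\theta(\tau-Y+X)}]\le e^{-\theta\tau}.
\]
Let $L\to\infty$ and optimize over $\theta$. The customer's own service time has the law of $Y_n$ and is independent of its waiting time, so the delay bound follows as in Theorem \ref{th2}. \qed

\section{Proof of Corollary \ref{cor2}}

Condition on the arrivals in $[0,t)$ and their service times. Let $u$ be the time from the last of these arrivals to $t$, with $u=t$ if there is none. The time from $t$ to the next arrival has the law of $X-u$ given $X\ge u$. By assumption, this is stochastically at least $X$.

The later interarrival times, and the service times of customers arriving from $t$ onward, are fresh independent copies. Delaying the first arrival can only reduce the work in a window. So the work in $[t,t+1)$ is, conditionally, stochastically at most $S(1)$.

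Thus $m_{t+1}(\theta)\le m_t(\theta)m_1(\theta)$. This gives $m\le m_1$ and $\theta_1\le\theta^*$, and Theorem \ref{th2} applies. \qed

\end{document}
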